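# How Far Step-Size Policies Can Accelerate the Linearized Primal-Dual Method

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the linearized primal-dual (LPD) method for bilinear saddle point problems with an $L_f$-smooth convex primal function and a $\mu_g$-strongly convex dual function. Khalafi and Boob proved the rate $\mathcal O(L_f/K+M/K^2)$, where $M=\|A\|^2/\mu_g$, and argued informally that its first term is inherent. We determine how far step-sizes alone can improve it.

We allow all predetermined policies with positive primal steps, dual steps in $[0,\infty]$, bounded nonnegative extrapolation, and an averaged output in which the last iterate has weight at least $1/K$. In unrestricted dimension, the best worst-case primal error, relative to the squared initial distance, is
$$\frac{M}{K^2}+\frac{L_f^{2-\rho}M^{\rho-1}}{K^\rho}+\frac{L_f}{K^\rho},\qquad \rho=\log_2(1+\sqrt2),$$
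up to a factor $K^{o(1)}$. An explicit policy attains this rate up to a constant, also for the gap function. Thus the exponent of $L_f/K$ can be improved, but only by worsening that of $M/K^2$.

## 1 Introduction

Saddle point problems (SPPs) with a strongly concave dual arise whenever a nonsmooth penalty is smoothed. We consider the bilinear SPP
$$\min_{x\in X}\max_{y\in Y}\ \mathcal L(x,y):=f(x)+\langle Ax,y\rangle-g(y),\tag{1}$$
where $f$ is convex and $L_f$-smooth and $g$ is $\mu_g$-strongly convex. The LPD method (Condat, 2013; Vũ, 2013; Chambolle & Pock, 2016) alternates a proximal step in $y$ with a projected gradient step in $x$.

Khalafi & Boob (2023) gave a step-size policy for this method with rate $\mathcal O(L_f/K+M/K^2)$, where $M=\|A\|^2/\mu_g$. They explained why their step-size conditions cannot improve the first term, and then added primal momentum to obtain the accelerated LPD (ALPD) method. Their explanation concerns one proof technique. It does not say what the LPD method can do under other policies.

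Two different mechanisms are available to such a policy. Strong concavity accelerates the coupling term to $K^{-2}$. Occasional long steps accelerate gradient descent (GD) to the *silver rate* $K^{-\rho}$, where $\rho=\log_2(1+\sqrt2)\approx1.27$. We determine to what extent the two can be combined. Put
$$\mathcal R_K:=\frac{M}{K^2}+\frac{L_f^{2-\rho}M^{\rho-1}}{K^\rho}+\frac{L_f}{K^\rho}.\tag{2}$$
Our contributions are the following; Table 1 places them among earlier results.

1. We prove that every admissible policy has worst-case primal error at least $K^{-o(1)}\mathcal R_K\|x_1-x^\star\|^2$ (Theorem 3.2). Admissible policies are predetermined, have bounded nonnegative extrapolation, and give the last iterate weight at least $1/K$. No relation between the primal and dual step-sizes is assumed.

2. We construct an admissible policy whose last iterate has primal error $\mathcal O(\mathcal R_K\|x_1-x^\star\|^2)$ and gap $\mathcal O(\mathcal R_KD_X^2)$ (Theorem 3.1). It occasionally skips the dual update or takes an exact best response.

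3. We find all pairs $(\alpha,\beta)$ for which admissible policies attain $\mathcal O(L_f/K^\alpha+M/K^\beta)$ in this error measure (Corollary 3.3). The Pareto frontier is the segment from the pair $(1,2)$ of Khalafi and Boob to $(\rho,\rho)$.

**Table 1.** Bounds for the LPD method. The first row bounds the gap in terms of diameters. The others concern the primal error in terms of the initial distance.

| Source | Policies | Bound |
|---|---|---|
| Khalafi & Boob (2023) | one policy | $\mathcal O(L_f/K+M/K^2)$ |
| Bok & Altschuler (2024) | exact dual responses, silver steps | $\mathcal O((L_f+M)/K^\rho)$ |
| Theorem 3.1 | one policy | $\mathcal O(\mathcal R_K)$ |
| Classical (see Lemma 5.2) | all admissible | $\Omega((L_f+M)/K^2)$ |
| Jeong & Hong (2026), with $A=0$ | predetermined, last or best iterate | $\Omega(L_f/K^\rho)$ |
| Theorem 3.2 | all admissible | $K^{-o(1)}\mathcal R_K$ |

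### 1.1 Related works

**Classical results:** Acceleration under one-sided strong convexity goes back to Chambolle & Pock (2011). Primal momentum was added to primal-dual methods by Chen et al. (2014), Khalafi & Boob (2023) and Driggs et al. (2024). Oracle lower bounds for bilinear SPPs are due to Ouyang & Xu (2021). Oracle bounds cannot detect the middle term of (2), because methods with momentum attain $\mathcal O((L_f+M)/K^2)$.

**Acceleration by step-sizes:** The silver schedule is due to Altschuler & Parrilo (2023). Grimmer et al. (2024) and Zhang & Jiang (2024) gave rules for joining schedules. Bok & Altschuler (2024) treated proximal GD, and Wang et al. (2024) the relaxed proximal point method. Our Lemma 4.2 adapts this joining idea to blocks of primal-dual iterations. Wu et al. (2026) studied step-size acceleration of the extragradient method on biaffine problems.

**Lower bounds for GD:** Ma & Chen (2026) built hard functions around selected long steps, called checkpoints. Jung et al. (2026) introduced chains of two-dimensional components and a submodularity argument for selecting checkpoints. Ye & Liu (2026) reached the silver exponent by bending the trajectory within each component, and Jeong & Hong (2026) removed the remaining subpolynomial loss. These are the closest earlier works, and our Lemma 5.4 is a variant of the Jung–Cho–Yun and Ye–Liu arguments.

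For the LPD method, these bounds give only the last term of (2). When $M=L_fK^{2-\rho}$, the middle term exceeds both others by a factor larger than $K^{0.19}$.

## 2 Notation and Definitions

Norms are Euclidean. We write $\Pi_X$ for the projection onto $X$, $N_X$ for its normal cone, $D_X=\operatorname{diam}(X)/\sqrt2$, $z=(x,y)$ and $s_+=\max\{s,0\}$.

**Problem setting.** Fix $L_f,L_{xy},\mu_g>0$ and let $M=L_{xy}^2/\mu_g$. An *instance* of (1), in any finite dimension, consists of:

- compact convex sets $X\subset\mathbb R^n$ and $Y\subset\mathbb R^m$;
- a convex function $f:\mathbb R^n\to\mathbb R$ with $L_f$-Lipschitz gradient;
- a lower semicontinuous $\mu_g$-strongly convex function $g:Y\to\mathbb R$, extended by $+\infty$;
- a matrix $A$ with $\|A\|\le L_{xy}$.

The function $P(x)=\max_{y\in Y}\mathcal L(x,y)$ is convex and $(L_f+M)$-smooth. Let $P^\star=\min_XP$ and $\operatorname{Gap}(\bar z)=P(\bar x)-\min_{x\in X}\mathcal L(x,\bar y)$. The gap is at least the *primal error* $P(\bar x)-P^\star$.

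**Algorithm 1 (LPD method).** Start from $x_0=x_1\in X$ and $y_1\in Y$. For $t=1,\dots,K$, set
$$\begin{aligned}\tilde x_t&=x_t+\theta_t(x_t-x_{t-1}),\\ y_{t+1}&=\arg\min_{y\in Y}\ g(y)-\langle A\tilde x_t,y\rangle+\tfrac1{2\tau_t}\|y-y_t\|^2,\\ x_{t+1}&=\Pi_X\big(x_t-\eta_t(\nabla f(x_t)+A^\top y_{t+1})\big).\end{aligned}$$
Return $\bar z=\sum_{t=1}^K\gamma_tz_{t+1}$.

The value $\tau_t=0$ means $y_{t+1}=y_t$, and $\tau_t=\infty$ means that the proximal term is absent.

**Definition 2.1.** Fix $\Theta\ge2$. A policy $\pi=(\eta_t,\tau_t,\theta_t,\gamma_t)_{t\le K}$ is *admissible* if it depends only on $K,L_f,L_{xy},\mu_g$ and
$$\eta_t>0,\quad\tau_t\in[0,\infty],\quad\theta_t\in[0,\Theta],\quad\gamma_t\ge0,\quad\textstyle\sum_t\gamma_t=1,\quad\gamma_K\ge1/K.$$

This covers the last iterate and all nondecreasing weights. In particular, it covers the policy of Khalafi and Boob for $\mu_g>0$.

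**Definition 2.2.** $\operatorname{Err}(\pi)$ is the supremum of $(P(\bar x)-P^\star)/\|x_1-x^\star\|^2$ over all instances, saddle points $(x^\star,y^\star)$, and starting points with $x_1\ne x^\star$ and $y_1=y^\star$.

Starting at the exact dual solution only strengthens a lower bound.

## 3 Technical overview - The best rate of the LPD method

**Theorem 3.1.** For every $K\ge3$ there is an admissible policy, with $\theta_t\le2$ and $\gamma_K=1$, such that for every instance and every starting point
$$P(\bar x)-P^\star\le C\,\mathcal R_K\|x_1-x^\star\|^2,\qquad\operatorname{Gap}(\bar z)\le C\,\mathcal R_KD_X^2.$$
Here $C$ is an absolute constant.

**Theorem 3.2.** For every $\epsilon>0$ and $\Theta\ge2$ there is $c>0$ such that, for all $K,L_f,L_{xy},\mu_g$ and every admissible policy,
$$\operatorname{Err}(\pi)\ge c\,K^{-\epsilon}\,\mathcal R_K.$$

The middle term of (2) has a simple origin. Suppose $M\ge L_f$. A block of about $M/L_f$ iterations can imitate one proximal step on $P$ of length $M/L_f^2$. Joining $KL_f/M$ such blocks by silver steps gives total length $(M/L_f^2)(KL_f/M)^\rho$, which is the reciprocal of that term.

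The lower bound combines two obstructions. Quadratic instances show that the dual variable needs many iterations to follow a long primal movement stably. Nonlinear instances show that a stretch in which the dual variable barely moves acts as one long GD step, however it is subdivided.

**Corollary 3.3.** Admissible policies with $\operatorname{Err}=\mathcal O(L_f/K^\alpha+M/K^\beta)$, uniformly in $K\ge3$ and the problem constants, exist if and only if
$$\alpha\le\rho,\qquad\beta\le2,\qquad(2-\rho)\alpha+(\rho-1)\beta\le\rho.$$
In particular, $\beta=2$ forces $\alpha\le1$.

*Proof.* Sufficiency follows from Theorem 3.1 and the weighted AM–GM inequality. For necessity, apply Theorem 3.2 with $M\to0$, with $L_f\to0$, and with $M=L_fK^{\beta-\alpha}$. ∎

*Remark 3.4.* Take the variant ALPD-prox-g of Khalafi and Boob, with $f=0$ and coupling $\phi(x,y)=h(x)+\langle Ax,y\rangle$. It is Algorithm 1 applied to $h$, with $\gamma_K=1/\beta_K$ in their notation. Hence Theorem 3.2 holds for it with $L_{xx}$ in place of $L_f$, whenever $\theta_t\in[0,\Theta]$, $\beta_1=1\le\beta_t$ and $\beta_K\le K$. No such retuning improves the exponent of $L_{xx}/K$ while keeping $M/K^2$.

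*Remark 3.5.* Theorem 3.2 is normalized by the initial distance. Its instances may have a much larger diameter, so we do not claim a matching lower bound in terms of $D_X$. Adaptive policies and negative or unbounded extrapolation are also outside its scope.

## 4 A restarted silver policy for the LPD method

A *residual* at $(x,y)$ is a pair $p\in\nabla f(x)+A^\top y+N_X(x)$, $q\in Ax-\partial g(y)$. By convexity and strong concavity,
$$\mathcal L(u,y)\ge\mathcal L(x,y)+\langle p,u-x\rangle\quad(u\in X),\qquad P(x)\le\mathcal L(x,y)+\tfrac{\|q\|^2}{2\mu_g}.\tag{3}$$
A list of iterations has *strength* $U$ if, from any starting point, its last iterate $(x,y)$ has a residual such that
$$\|x-u\|^2+2U[\mathcal L(x,y)-P(u)]+U^2\|p\|^2+\tfrac{3U}{\mu_g}\|q\|^2\le\|x_1-u\|^2\quad\text{for all }u\in X.\tag{4}$$
The next two lemmas are proved in Appendix A.

**Lemma 4.1.** Let $\eta=1/(500(L_f+M))$ and $3\le n\le1/(\eta L_f)$. The block of $n$ iterations with
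$$\eta_t=t\eta,\qquad\theta_1=0,\quad\theta_t=\tfrac t{t-1}\ (t\ge2),\qquad\tau_1=\tau_2=\infty,\quad\tau_t=\tfrac{23}{\mu_gt}\ (t\ge3)$$
has strength $\eta n(n+1)/2$.

**Lemma 4.2.** Suppose a list has strength $U$ and begins with $\theta_1=0$. Run it, then one iteration with $(\eta_t,\tau_t,\theta_t)=((\sqrt2-1)U,0,0)$, and then run it again. The combined list has strength $(1+\sqrt2)U$.

### 4.1 Step-size policy and proof of Theorem 3.1

Let $n=\min\{K,\lfloor1/(\eta L_f)\rfloor\}$, and let $k$ be the largest integer with $2^k(n+1)-1\le K$. Apply Lemma 4.2 $k$ times to the block of Lemma 4.1. Place the unused iterations at the beginning, with parameters $(\eta,\infty,0)$. These are short projected gradient steps on $P$, so they do not increase the distance to $x^\star$.

Since $2^k\ge K/(4n)$, the strength satisfies $U\ge c\,\eta\,n^{2-\rho}K^\rho\ge c'/\mathcal R_K$. Put $u=x^\star$ in (4), use (3), and write $R=\|x_1-x^\star\|$. This gives
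$$P(x)-P^\star\le\tfrac{R^2}{2U},\qquad\|p\|\le\tfrac RU,\qquad\tfrac{\|q\|^2}{\mu_g}\le\tfrac{R^2}{2U}.$$
By (3), the gap is at most $\|q\|^2/(2\mu_g)+\|p\|\operatorname{diam}X\le5D_X^2/(2U)$. ∎

## 5 The lower bound for general policies

By rescaling $\mathcal L$ and $y$, we assume from now on that $L_f=\mu_g=1$. Fix $\nu\in(\rho,2)$ and $\delta\in(0,1/10)$. The constants $c,C$, and the meaning of "$K$ large", depend only on $\Theta,\nu,\delta$.

Let $s_t=\sum_{i<t}\eta_i$ and $S=s_{K+1}$. An instance is *centered* if $0\in X$, $0\in Y$, $f\ge0$ on $X$, $g\ge0$, $f(0)=g(0)=0$ and $y_1=0$. The origin is then a saddle point. We may describe instances with unbounded domains, since intersecting these with large balls changes neither the $K$ iterations nor $P(\bar x)$.

### 5.1 Stability and quadratic instances

The results of this subsection are proved in Appendix B. The first says that a useful policy never lets an iterate become very large.

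**Lemma 5.1.** If $K$ is large and $\operatorname{Err}(\pi)\le1$, then $S\le K^8$, and $\max_t\|x_t\|\le K^8\|x_1\|$ on every centered instance.

For an interval $I$ of iterations, let
$$H(I)=\textstyle\sum_{t\in I}\eta_t,\qquad T(I)=\min\{1,\sum_{t\in I}\tau_t\}.$$
We call $I$ *$\lambda$-active* if $\lambda H(I)T(I)\ge1$. Let $\mathcal N_W(\lambda)$ be the largest number of disjoint $\lambda$-active subintervals of $W$. We omit $W$ when it is the whole run.

**Lemma 5.2.** We always have $\operatorname{Err}(\pi)\ge c\max\{1,M\}/K^2$. If $K$ is large, $\operatorname{Err}(\pi)\le1$ and $0<\lambda\le M\le K$, then
$$\operatorname{Err}(\pi)\ge\frac{c\lambda}{(1+\mathcal N(\lambda))^2\log^2K}.$$

**Lemma 5.3.** Let $K$ be large, $\operatorname{Err}(\pi)\le1$, $0<\lambda\le M\le K$ and $c_0=2+2\Theta$. For every interval $W$,
$$\mathcal N_W(\lambda)\le C\log^2K\,\big(1+\sqrt{\lambda/M}\ \mathcal N_W(c_0M)\big).$$

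### 5.2 Nonlinear instances

We need the following fact about GD, proved in Appendix C. The number of steps is unrestricted, and the whole trajectory is controlled.

**Lemma 5.4.** For every $\nu_1>\rho$ and $C_1,\Gamma\ge1$ there is $\Lambda$ with the following property. If $h_1,\dots,h_{m-1}\ge0$ and $\sum_ih_i^{1/\nu_1}\le C_1$, there are a convex $\Lambda$-smooth $F\ge0$ with $F(0)=0$ and points $X_{i+1}=X_i-h_i\nabla F(X_i)$ such that
$$\|X_1\|,\dots,\|X_m\|\le1,\qquad\|\nabla F(X_m)\|\ge\Gamma.$$
Moreover, the conjugate $F^*$ has compact domain.

For a power of two $B$, a *$B$-cell* is an interval $[kB,(k+1)B)$ with $k\in\mathbb Z$. Iteration $t$ lies in the cell containing $s_t$. The *weight* of a cell is the sum of $\tau_t$ over its iterations. Let $n(B)$ count the $B$-cells containing an iteration, and let $N(B,r)$ count those of weight at least $r$.

The next proposition is the main step, and is proved in Appendix D. It says that a policy is exponentially unstable if these counts grow too slowly under refinement.

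**Proposition 5.5.** Let $\sigma=\delta/20$. There is a constant $C_0\ge2$ with the following property. Suppose $M\ge1$, $r\le1$, $Br\ge C_0$, $N:=N(B,r)\ge C_0$, and
$$N(B',r/C_0)\le2N\max\{(B/B')^{1/\nu},(B/B')^\sigma\}\tag{5}$$
for all powers of two $B'\in[B/C_0,\max\{B,S\}]$. Then some centered instance with $\|x_1\|=1$ has
$$\max_t\|x_t\|\ge2^{N/20}/S.$$
The same holds for every $M>0$ if $r=1$ and the counts $N(\cdot,\cdot)$ are replaced by $n(\cdot)$.

### 5.3 Proof of Theorem 3.2

Appendix E combines Lemmas 5.1 and 5.3 with Proposition 5.5 to give the following counts.

**Proposition 5.6.** Let $K$ be large and $\operatorname{Err}(\pi)\le1$.

(a) For every power of two $B\ge1$, we have $n(B)\le K^\delta\max\{1,K/B^{1/\nu}\}$.

(b) Let $1\le M\le K$ and $S_*=M(K/M)^\nu$. If $B$ is the power of two in $[K^\delta S_*,2K^\delta S_*)$, then $\mathcal N(1/B)\le K^{4\delta}$.

The first bound of Lemma 5.2 proves the theorem when $K$ is bounded or $M>K$. Otherwise $\mathcal R_K\le3$, so we may assume $\operatorname{Err}(\pi)\le1$.

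**Case 1: $1\le M\le K$.** Here $\mathcal R_K\le3M^{\rho-1}/K^\rho$. Lemma 5.2 and part (b) give
$$\operatorname{Err}(\pi)\ge cK^{-10\delta}M^{\nu-1}/K^\nu\ge c'K^{-10\delta-(\nu-\rho)}\mathcal R_K.$$

**Case 2: $M<1$.** Here $\mathcal R_K\le3K^{-\rho}$. Take $A=0$, $f=\lambda x^2/2$ and $x_1=1$, so that the output $\bar x(\lambda)$ is a polynomial in $\lambda$. Let $B$ be the power of two in $[K^\nu,2K^\nu)$. In each cell, the steps other than the last sum to less than $B$. By part (a), for complex $|\lambda|\le1/B$,
$$\log|\bar x(\lambda)|\le\textstyle\sum_t\log(1+\eta_t/B)\le C\,n(B)\log K\le K^{2\delta}.$$
Lemma B.1 now gives $\operatorname{Err}(\pi)\ge cK^{-\nu-4\delta}$.

Choosing $10\delta+\nu-\rho\le\epsilon$ completes the proof. ∎

## 6 Conclusion

For admissible policies, we determined the best primal error of the LPD method relative to the initial distance, jointly in $K$, $L_f$ and $M$, up to a subpolynomial factor. Long steps improve the rate of Khalafi and Boob once $K$ is much larger than $1+M/L_f$. They cannot improve the exponent of the $L_f$ term while retaining $M/K^2$, which supports the use of primal momentum. It remains open whether the factor $K^\epsilon$ can be removed, and whether the restrictions in Remark 3.5 affect the rate.

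# Appendix

## A Analysis of the restarted silver policy

Write $\mu=\mu_g$.

### A.1 Proof of Lemma 4.1

Let $s_t=\eta t(t-1)/2$ and
$$v_t=\tfrac{x_t-x_{t+1}}{\eta_t},\quad d_t=y_{t+1}-y_t,\quad e_t=\nabla f(x_{t+1})-\nabla f(x_t),\quad p_{t+1}=v_t+e_t.$$
The first iteration is a projected gradient step on $P$. Since $\tau_2=\infty$, later iterates do not depend on $y_2$. We therefore redefine $y_2$ as the best response to $x_2$, and set $e_1=\nabla P(x_2)-\nabla P(x_1)$ and $q_2=0$.

For $t\ge2$ we have $\tilde x_t=x_t-\eta_tv_{t-1}$. Put $\Delta_t=v_t-v_{t-1}$ and $q_{t+1}=d_t/\tau_t-\eta_tA\Delta_t$. By the optimality conditions, $(p_t,q_t)$ is a residual at $z_t$ for all $t\ge2$.

Fix $t\ge2$ and $u\in X$. The function $\varphi=\mathcal L(\cdot,y_{t+1})$ is convex and $1/\eta_t$-smooth, so
$$\varphi(u)\ge\varphi(x_t)+\langle\nabla\varphi(x_t),u-x_t\rangle,\qquad\varphi(x_t)\ge\varphi(x_{t+1})+\eta_t\langle\nabla\varphi(x_{t+1}),v_t\rangle+\tfrac{\eta_t}2\|e_t\|^2.$$
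Adding these and using $v_t-\nabla\varphi(x_t)\in N_X(x_{t+1})$ gives
$$\|x_{t+1}-u\|^2+2\eta_t[\mathcal L(z_{t+1})-\mathcal L(u,y_{t+1})]+\eta_t^2\|p_{t+1}\|^2\le\|x_t-u\|^2.\tag{6}$$
Cocoercivity of $\nabla f$ and monotonicity of $N_X$ give, respectively,
$$\|p_{t+1}\|^2+\|e_t\|^2\le\|v_t\|^2\le\|p_t\|^2+2\langle d_t,Av_t\rangle-\|v_t-p_t\|^2.\tag{7}$$
Take $u=x_t$ in (6), and use (7) and concavity in $y$. This gives the first inequality below. The second is strong monotonicity of $\partial g$:
$$\mathcal L(z_{t+1})-\mathcal L(z_t)+\eta_t\|p_{t+1}\|^2\le\langle q_t,d_t\rangle,\qquad\eta_t\langle d_t,Av_t\rangle\le\langle d_t,q_t-q_{t+1}\rangle-\mu\|d_t\|^2.\tag{8}$$
Let $\Psi_t=\|x_t-u\|^2+2s_t[\mathcal L(z_t)-P(u)]+s_t^2\|p_t\|^2$. By (6)–(8),
$$\Psi_{t+1}-\Psi_t\le\tfrac{2s_t}{\eta_t}\langle d_t,s_{t+1}q_t-s_tq_{t+1}\rangle-\tfrac{2\mu s_t^2}{\eta_t}\|d_t\|^2-s_t^2\big(\|e_t\|^2+\|v_t-p_t\|^2\big).\tag{9}$$

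Set $c_t=23\eta(t-1)^2/(4\mu)$ and $\Psi'_{t+1}=\Psi_{t+1}+c_t\|q_{t+1}\|^2+s_t^2\|e_t\|^2$. We will use $\|\Delta_t\|^2\le2\|v_t-p_t\|^2+2\|e_{t-1}\|^2$.

For $t\ge3$, put $w=d_t/\tau_t$. Then $2\langle w,q_{t+1}\rangle=\|w\|^2+\|q_{t+1}\|^2-\eta_t^2\|A\Delta_t\|^2$. After this substitution, Young's inequality bounds the first two terms on the right of (9) by
$$\frac{23\eta(t+1)^2}{4\mu(1+46/t)}\|q_t\|^2-c_t\|q_{t+1}\|^2+23\eta Ms_t^2\|\Delta_t\|^2.$$
The first coefficient is at most $c_{t-1}$, because $t(6t-3)\le46(t-2)^2$. Also $s_t\le3s_{t-1}$ and $414\eta M\le1$. Hence $\Psi'_{t+1}\le\Psi'_t$.

For $t=2$ we have $q_2=0$ and $q_3=-2\eta A\Delta_2$. Then (9) gives
$$\Psi'_3\le\Psi_2+\eta^2\big(24\eta M\|\Delta_2\|^2-\|v_2-p_2\|^2\big)\le\Psi_2+\eta^2\|e_1\|^2.$$
Finally, repeat the derivation of (6) for $t=1$ and $\varphi=P$. Since $P$ is $1/(2\eta)$-smooth, this yields $\Psi_2+\eta^2\|e_1\|^2\le\|x_1-u\|^2$.

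Thus $\Psi'_{n+1}\le\|x_1-u\|^2$. As $c_n\ge3s_{n+1}/\mu$ for $n\ge3$, (4) holds with $U=s_{n+1}$. ∎

### A.2 Proof of Lemma 4.2

Multiplying $\mathcal L$ by $U$, we may assume $U=1$. Let $b=\sqrt2-1$ and $\varrho=1+\sqrt2$. The first run ends at $(x,y)$ with residual $(p,q)$. The middle iteration moves $x$ to a point $x'=x-bG$. The second run ends at $(\hat x,\hat y)$ with residual $(\hat p,\hat q)$. Write
$$\ell=\mathcal L(x,y),\quad\hat\ell=\mathcal L(\hat x,\hat y),\quad D=\ell-\hat\ell,\quad e=x'-\hat x,\quad Q=\|q\|^2/\mu,\quad\hat Q=\|\hat q\|^2/\mu.$$
With $v=\nabla_x\mathcal L(x,y)$, we have $G-v\in N_X(x')$ and $p-v\in N_X(x)$. Hence $\|G\|^2\le\langle v,G\rangle\le\langle p,G\rangle$, so $\|G\|\le\|p\|$. Also, for $u\in X$,
$$P(u)\ge\ell+\langle v,u-x\rangle\ge\ell-b\langle p,G\rangle+\langle G,u-x'\rangle.\tag{10}$$
It follows that $\|x'-u\|^2\le\|x-u\|^2+2b(P(u)-\ell)+b^2\|p\|^2$. Adding (4) for both runs gives
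$$\|\hat x-u\|^2+2\varrho(\hat\ell-P(u))+2(1+b)D+(1-b^2)\|p\|^2+\|\hat p\|^2+3Q+3\hat Q\le\|x_1-u\|^2.\tag{11}$$

Now use (4) for the second run at $u=\hat x$ and at $u=x$, and (10) at $u=\hat x$. Together with (3), these give
$$\|e\|^2\ge\|\hat p\|^2+2\hat Q,\qquad2D\ge\|e\|^2+2b\langle G,e\rangle+\|\hat p\|^2+3\hat Q-Q,$$
$$\langle G,e\rangle\ge D-b\|p\|^2-\hat Q/2.$$
Therefore
$$2(1-b)D\ge2\|\hat p\|^2+(5-b)\hat Q-Q-2b^2\|p\|^2.$$
Multiply by $\varrho=(1+b)/(1-b)$ and substitute in (11). The coefficients of $\|p\|^2$, $Q$, $\|\hat p\|^2$ and $\hat Q$ become $0$, $3-\varrho$, $\varrho^2$ and $2+5\varrho$. This implies (4) with $U=\varrho$. ∎

## B Analysis of stability and of the quadratic instances

### B.1 Proof of Lemma 5.1

Take a centered instance, scaled so that $\|x_1\|=1$, and suppose $R=\max_t\|x_t\|>1$. With $\Delta=(R-1)/K$, some $t$ satisfies $\|x_t\|\ge m+\Delta$, where $m=\max_{i<t}\|x_i\|$. Let $e=x_t/\|x_t\|$.

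Add a primal coordinate $\xi$, starting at $0$, with constraints $\xi\ge0$ and $\xi\ge\langle e,x\rangle-m$. Add $a\xi$ to $f$, where $a=\Delta/(4S)$. The new instance is centered, and the iterates before $x_t$ are unchanged.

The projection of $(w,\omega)$ onto the new domain has the form $(\Pi_X(w-\lambda e),(\omega+\lambda)_+)$ for a multiplier $\lambda\ge0$. Hence $\xi_t\ge\lambda-\eta_{t-1}a$. Feasibility and nonexpansiveness of $\Pi_X$ also give $\xi_t\ge\Delta-\lambda$. Each later step $i$ decreases $\xi$ by at most $\eta_ia$. Thus $\xi_{K+1}\ge\Delta/2-Sa=\Delta/4$.

The primal error is at least $a\gamma_K\xi_{K+1}\ge\Delta^2/(16KS)$. Since $\operatorname{Err}(\pi)\le1$, we obtain
$$R\le1+4K^{3/2}\sqrt S.$$

Apply this to $A=0$ and $f=\lambda x^2/2$, for which $x_{K+1}=\prod_t(1-\lambda\eta_t)$. Markov's inequality states that $|\Phi'(0)|\le2K^2\max_{[0,1]}|\Phi|$ when $\deg\Phi\le K$. So some $\lambda\in[0,1]$ has $R\ge S/(2K^2)$. Hence $S=\mathcal O(K^7)$, and then $R=\mathcal O(K^5)$ on every centered instance. ∎

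### B.2 Proof of Lemma 5.2

**Lemma B.1.** Let $\Phi$ be a real polynomial with $\Phi(0)=1$, and let $d\ge1$. If $\deg\Phi\le d$, or if $|\Phi|\le e^d$ on the disc $|\lambda|\le2\lambda_1$, then $\max_{[0,\lambda_1]}\lambda\Phi(\lambda)^2\ge c\lambda_1/d^2$.

*Proof.* Truncate $\Phi$ at degree $D=\lceil2d\rceil+3$. By Cauchy's estimates, this changes it by at most $1/8$ on $[0,\lambda_1]$. By Chebyshev's extremal property, a polynomial of degree $D$ bounded by $1/2$ on $[\lambda_1/(100D^2),\lambda_1]$ has modulus at most $\frac12\big(\frac{10D+1}{10D-1}\big)^D<1$ at zero. So $|\Phi|\ge3/8$ somewhere on that interval. ∎

Consider the scalar instance $f=0$, $A=\sqrt\lambda$, $g=y^2/2$, for which $P(x)=\lambda x^2/2$. With $u_t=\sqrt\lambda\,y_{t+1}$ and $\kappa_t=\tau_t/(1+\tau_t)$, the method reads
$$u_t=(1-\kappa_t)u_{t-1}+\kappa_t\lambda\tilde x_t,\qquad x_{t+1}=x_t+\eta_t(\varphi-u_t),\tag{12}$$
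where $\varphi=0$. The *free* solution starts from $x_0=x_1=1$ and $u_0=0$. The *forced* solution from iteration $i$ has $\varphi=1$ and $x_{i-1}=x_i=u_{i-1}=0$.

In both cases $-u_t$ and $x_{t+1}-x_t$ are polynomials in $-\lambda$ with nonnegative coefficients. Hence $|x_t(\lambda)|\le x_t(-|\lambda|)$. At a negative argument, $x_t$ is nondecreasing in $t$ and $x_t\le\tilde x_t\le(1+\Theta)x_t$.

We claim that a solution running within $W$ satisfies
$$\log x_t(-\lambda)\le C\log K\,(1+\mathcal N_W(c_0\lambda))\qquad(0<\lambda\le K).\tag{13}$$
Cut the iterations greedily into at most $2\mathcal N_W(c_0\lambda)+1$ pieces, each a single iteration or an interval that is not $c_0\lambda$-active. Let $m=\max\{1,x,-u\}$ at the start of a piece, and let $w$ be the largest value of $-u_t$ on it.

For a single iteration, $w\le CKm$. For an inactive piece,
$$w\le m+\lambda T(1+\Theta)\big(m+H(1+w)\big),\qquad\lambda TH(1+\Theta)<\tfrac12,$$
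so again $w\le CKm$. Since $H\le K^8$, each piece multiplies $m$ by at most $K^{10}$. This proves (13).

Apply Lemma B.1 to the output $\bar x(\lambda)$ of the free solution, using (13) at $\lambda/c_0$. This gives the second claim of Lemma 5.2. The first follows from $\deg\bar x\le K$, applied to this instance on $[0,M]$ and to the instance $A=0$, $f=\lambda x^2/2$ on $[0,1]$. ∎

### B.3 Proof of Lemma 5.3

A $\lambda$-active interval has $H\in[1/K,K^8]$. So $W$ contains $k\ge\mathcal N_W(\lambda)/(C\log K)$ disjoint active intervals $I_1<\dots<I_k$ with $H\in[H_0,2H_0]$, for some $H_0\ge1/K$. We may assume $k\ge2$. Choose $i-1\in I_1$ with $\eta_{i-1}\ge K^{-2}$. Let $\Phi$ be the value, at the end of $W$, of the forced solution from iteration $i$.

**Growth at $-\lambda$.** After $I_2$ we have $x\ge1/K$. Suppose $x=a$ at the start of $I_l$, with $l\ge3$. From the end of $I_l$ onward, (12) gives $-u_t\ge\lambda aT(I_l)/2\ge a/(4H_0)$. Thus $x\ge5a/4$ after $I_{l+1}$, and
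$$\Phi(-\lambda)\ge K^{-1}(5/4)^{(k-3)/2}.\tag{14}$$

**Boundedness on $[0,M]$.** Define the *hinge* $\chi_v$ by $\chi_v(0)=0$ and $\chi_v'(s)=\min\{v,s_+/20\}$. It is *off* if $s\le0$ and *saturated* if $s\ge20v$.

For $\lambda'\in[0,M]$, extend the scalar instance with parameter $\lambda'$ by coordinates $\xi,\zeta$, and put
$$f=\chi_1(\xi-\zeta)+\chi_{K^{-3}}(\zeta-s_{i-1}-K^{-20}x).$$
Start from $(\xi,\zeta,x)=(2S+20,0,0)$. The first hinge is always saturated, and $\zeta$ is increasing. The second hinge is off up to iteration $i-1$.

From iteration $i$ on, $\zeta-s_{i-1}\ge K^{-2}$, while Lemma 5.1 gives $|x|\le3K^{16}$. So the second hinge is saturated, and $x$ equals $K^{-23}$ times the forced solution. Therefore $|\Phi(\lambda')|\le K^{40}$.

**Interpolation.** The function $\log|\Phi(w^2)|$ is subharmonic on the upper half-disc of radius $\sqrt M$. It is at most $40\log K$ on the diameter. By (13), it is at most $C\log K(1+\mathcal N_W(c_0M))$ on the arc. The harmonic measure of the arc at $\mathrm i\sqrt\lambda$ is $\frac4\pi\arctan\sqrt{\lambda/M}$. The maximum principle gives
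$$\log\Phi(-\lambda)\le C\log K\,\big(1+\sqrt{\lambda/M}\,\mathcal N_W(c_0M)\big).$$
Comparison with (14) proves the lemma. ∎

## C Proof of Lemma 5.4

### C.1 Selecting checkpoints

The next lemma is a weighted form of Lemma 3.2 of Jung et al. (2026), and we follow their argument.

Fix $\kappa>1$ and let $\nu_2=\log_2(1+\sqrt{1+\kappa})$. Consider a list $w_0,b_1,w_1,\dots,b_n,w_n$ with $w_i>0$ and $b_i\ge0$. Deleting the entries $b_t$, $t\in\mathcal T$, leaves blocks with sums $U_0,\dots,U_{|\mathcal T|}$. Define
$$\operatorname{cost}(\mathcal T)=\prod_jU_j\prod_{t\in\mathcal T}\frac\kappa{b_t},\qquad V=\min_{\mathcal T}\operatorname{cost}(\mathcal T).$$

**Lemma C.1.** $V^{1/\nu_2}\le\sum_iw_i^{1/\nu_2}$.

*Proof.* We use induction on $n$; the case $n=0$ is trivial. The function $V$ is continuous in $b$. It tends to zero at infinity: along a subsequence, take $\mathcal T$ to be the set of diverging coordinates. So we may assume that $b$ maximizes $V$. Call a minimizing set *tight*.

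Adding $t$ to a set multiplies its cost by $\kappa UU'/(b_t(U+b_t+U'))$, where $U,U'$ are the two new block sums. This factor is strictly increasing in $U$ and $U'$. Hence the logarithm of the cost is submodular, strictly so for disjoint nonempty sets. Tight sets are therefore closed under intersection, and any two nonempty tight sets intersect.

The empty set is tight. Otherwise we could increase $V$ by decreasing a $b_t$ common to all tight sets. Some nonempty set is tight, since otherwise we could increase $b_1$. So there is a least nonempty tight set.

If that set had two elements, we could perturb those two entries to increase their sum and decrease their product. This would increase every tight cost. Hence it is a singleton $\{t\}$, and
$$V=U+b_t+U'=\kappa UU'/b_t,\qquad\text{so}\qquad(V-U)(V-U')=(1+\kappa)UU'.$$
By optimality of $\{t\}$, the sums $U,U'$ are the minimal costs of the two sublists.

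For $a>0$, the Cauchy–Schwarz inequality gives
$$\big((1+a)^{\nu_2}-1\big)\big((1+\tfrac1a)^{\nu_2}-1\big)=\nu_2^2\int_0^1(1+sa)^{\nu_2-1}ds\int_0^1(1+\tfrac sa)^{\nu_2-1}ds\ge(2^{\nu_2}-1)^2=1+\kappa.$$
Taking $a=(U'/U)^{1/\nu_2}$ shows that $V^{1/\nu_2}\le U^{1/\nu_2}+U'^{1/\nu_2}$. The induction hypothesis finishes the proof. ∎

### C.2 A bending component

We realize the bending idea of Ye & Liu (2026) with an elliptic cone. Fix $\varepsilon\in(0,1/10)$. Let $|(p,r)|_\varepsilon=\sqrt{p^2+(1-\varepsilon)r^2}$, and let $|\cdot|_*$ be the dual norm.

Given steps $h_1,\dots,h_l$ with sum $s$, define points backward from $(p_{l+1},r_{l+1})=(2\varepsilon,2)$ by
$$p_i=\frac{p_{i+1}}{1-a},\qquad r_i=\frac{r_{i+1}}{1-(1-\varepsilon)a}.$$
Here $a\in[0,1)$ is chosen by continuity so that $a|(p_i,r_i)|_\varepsilon=h_i$. These points form a GD trajectory of $|\cdot|_\varepsilon$. Denote its gradients by $g_1,\dots,g_{l+1}$.

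Both $r_i/p_i$ and $r_i/p_i^{1-\varepsilon}$ are nondecreasing in $i$, the latter by Bernoulli's inequality. Consequently,
$$r_i\le p_i/\varepsilon,\qquad p_1\le s+2\varepsilon,\qquad r_1\le2\big(p_1/(2\varepsilon)\big)^{1-\varepsilon}\le\varepsilon^2s+\mathcal O_\varepsilon(1).$$
Define
$$E(x)=\max\{\langle w,x\rangle-\tfrac12|w|_*^2:\ w\in\operatorname{conv}(0,g_1,\dots,g_{l+1})\}.$$
This function is convex, nonnegative and $1$-smooth. Its gradient at $(p_i,r_i)$ is $g_i$, because $|(p_i,r_i)|_\varepsilon\ge1$. The slope of each $g_i$ lies in $[0,1/\varepsilon]$, so
$$E(p,r)=0\quad\text{whenever}\quad p+r_+/\varepsilon\le0.\tag{15}$$
We have $\|g_{l+1}\|\ge1/2$. A further step $b\ge2/\varepsilon$ from $(2\varepsilon,2)$ ends at a point $(p',r')$ with
$$-2\varepsilon b\le p'\le0,\qquad r'\le-(1-2\varepsilon)b.\tag{16}$$
Finally, put $d=p_1+r_1/\varepsilon+2\varepsilon b$. Then $d\le(1+\varepsilon)s+2\varepsilon b+C_\varepsilon$ for a constant $C_\varepsilon>0$.

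### C.3 The chain

Choose $\kappa>1$ with $\nu_2<\nu_1$. Take $\varepsilon$ so small that $(1+\varepsilon)/(1-2\varepsilon)\le\sqrt\kappa$. Multiply all steps by a large number $\Lambda'$.

Let $b_1,\dots,b_n$ be the resulting steps of size at least $2/\varepsilon$. Let $\sigma_0,\dots,\sigma_n$ be the sums of the other steps before, between and after them. Put $w_i=\sigma_i+2\varepsilon b_{i+1}+C_\varepsilon$, where $b_{n+1}=0$, and put $W=\sum_iw_i^{1/\nu_2}$.

Take a set $\mathcal T$ of minimal cost, with blocks $j=0,\dots,k$. Let $b^j$ be the checkpoint after block $j$, with $b^k=0$. Section C.2 gives $E_j,p_1^j,r_1^j$ and $d_j\le(1+\varepsilon)U_j$, and also $r'_j$ when $j<k$. Define
$$v_k=1,\quad v_{j-1}=d_jv_j/|r'_{j-1}|,\qquad m_0=0,\quad m_{j+1}=v_jr_1^j,$$
$$F_0(x)=\sum_{j=0}^kv_j^2E_j\Big(p_1^j-d_j+\frac{x^{(j)}-m_j}{v_j},\ r_1^j-\frac{x^{(j+1)}}{v_j}\Big).$$
This function is $2$-smooth. Each summand is the conjugate of a continuous function on a compact convex set, so $F_0^*$ has compact domain. By (15), component $j$ vanishes when $x^{(j)}\le m_j$ and $x^{(j+1)}=0$. In particular, $F_0(0)=0$.

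Start GD at $(d_0v_0,0,\dots,0)$. By induction, block $j$ begins with $x^{(j)}=m_j+d_jv_j$ and all later coordinates zero, and only component $j$ acts during the block and its checkpoint. Indeed:

- Before the checkpoint, $x^{(j+1)}\le m_{j+1}$, so the later components vanish.
- By (16), $x^{(j)}\ge m_j$ even after the checkpoint. So each earlier component has both arguments nonpositive, and vanishes.
- The checkpoint moves $x^{(j+1)}$ to $m_{j+1}+d_{j+1}v_{j+1}$.

All iterates therefore have norm at most $2\sum_jd_jv_j$, and the last gradient has norm at least $1/2$.

Each suffix of $\mathcal T$ is optimal for the corresponding sublist. Lemma C.1 and (16) give
$$d_jv_j\le2U_j\prod_{i>j}\frac{\sqrt\kappa\,U_i}{b^{i-1}}\le2\kappa^{-(k-j)/2}W^{\nu_2}.$$
So the trajectory lies in a ball of radius $R=C_\kappa W^{\nu_2}$.

By the hypothesis on the steps, both $n$ and $\sum_i\sigma_i$ are $\mathcal O_\varepsilon(\Lambda'^{1/\nu_1})$. Also $\sum_ib_i^{1/\nu_2}\le(C_1^{\nu_1}\Lambda')^{1/\nu_2}$. Using $\sigma_i^{1/\nu_2}\le1+\sigma_i$, we get
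$$W\le(2\varepsilon C_1^{\nu_1}\Lambda')^{1/\nu_2}+\mathcal O_\varepsilon(\Lambda'^{1/\nu_1}).$$
Choose $\varepsilon$ small and then $\Lambda'$ large, so that $R\le\Lambda'/(2\Gamma)$. Then $F(x)=\Lambda'F_0(Rx)/R^2$ has the required properties, with $\Lambda=2\Lambda'$. ∎

## D Proof of Proposition 5.5

We call the statement for $N(\cdot,\cdot)$ the dual version and the statement for $n(\cdot)$ the primal version. In the primal version, every nonempty cell is given weight $\infty$.

Fix $\nu_1\in(\rho,\nu)$. We choose constants in the order $R,C_1,\Gamma,\beta_1,\beta,Q,C_0$, where $R$ and $\beta$ are powers of two. We write $o(1)$ for a quantity that can be made arbitrarily small by taking $\beta$ small, then $Q$ large, then $C_0$ large. Choose $R$ with $R^{1-1/\nu}\ge40$, and let $B_0=B/R$.

The proof selects many windows of iterations, builds an amplifier for each, and connects the amplifiers in series.

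### D.1 Selecting windows

Call the $\beta B_0$-cells *fine*. By (5), at most $2NR/\beta$ fine cells have weight at least $r/C_0$. Consider the thresholds $(\beta r/R)Q^{-i}$ for $0\le i\le200R/\beta$. For large $C_0$, all of them exceed $Qr/C_0$.

For one of these thresholds, $r_0$, at most $N/100$ fine cells have weight in $[r_0/Q,r_0)$. Call those cells *gray*, and call fine cells of weight at least $r_0$ *strong*. Each of the $N$ counted $B$-cells contains a strong cell.

Mark the last iteration of every strong cell. Consecutive marks $t<t'$ define a *link* $[t,t')$ of length $s_{t'}-s_t$. For a power of two $B'\ge\beta B_0$,
$$\text{there are at most }N(B',r_0)\text{ disjoint runs of links of length at least }B',\tag{17}$$
because their first marks lie in distinct $B'$-cells. The total number of links is at most $N(\beta B_0,r_0)$.

A link is *long* if its length is at least $B_0$. Every other link lies within a marked $B_0$-cell and its right neighbor. So the short links have total length at most $4NR^{1/\nu}B_0\le NB/10$. If there are $l$ long links, the marks meet at most $2(l+1)+N/10$ $B$-cells. Hence $l+1\ge0.45N$.

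A *window* consists of two successive long links and the links between them. There are at least $0.4N$ windows, and each link belongs to at most two. Write the link lengths of a window as $h_0B_0,\dots,h_mB_0$, so that $h_0,h_m\ge1$.

By (5) and (17), at most $N/100$ links are longer than $C'B$, for a suitable constant $C'$. Over the remaining links, the sum of $(h+\beta)^{1/\nu_1}$ is $\mathcal O(N)$, uniformly in $\beta$. To see this, group the lengths dyadically; the resulting series is geometric because $1/\nu_1>1/\nu$.

Thus, for a suitable $C_1$, at least $0.3N$ windows contain no gray cell and satisfy
$$\textstyle\sum_{i=0}^m(h_i+\beta)^{1/\nu_1}\le C_1.\tag{18}$$
For these windows, $\sum_ih_i\le C_1^{\nu_1}$ and $m\beta=o(1)$. By taking every third one, we obtain $k=\lfloor N/10\rfloor$ windows separated from each other by long links.

Let $\ell_jB_0$ be the length from the start of window $j-1$ to the end of window $j$. For $j=1$, measure from $s=0$. For $j\ge2$, the runs with even $j$ are disjoint, as are those with odd $j$. By (5) and (17), after enlarging $C_1$,
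$$\textstyle\sum_{j\ge2}\log_2\ell_j\le k\log_2R+4N\sum_{i\ge0}2^{-i\sigma}\le C_1k.\tag{19}$$
Set $\Gamma=3200\cdot2^{C_1}$.

### D.2 The amplifier of a window

From now on, divide $\eta_t$ and $s_t$ by $B_0$ and multiply primal gradients by $B_0$. In these units $f$ may be $B_0$-smooth. Hinges become $\chi_v'(s)=\min\{v,B_0s_+/20\}$. Let $t_0<\dots<t_{m+1}$ be the marks of the window.

**Case 1:** $\min\{h_{i-1},h_i\}\le\beta_1$ for all $1\le i\le m$. Take $F,\Lambda,X_1,\dots,X_m$ from Lemma 5.4.

**Case 2:** two adjacent links both exceed $\beta_1$. Use only these two links, renamed $h_0,h_1$, so that $m=1$. Take $X_1=1$, $F(0)=0$, $F'(x)=\Gamma\beta_1^{-2}\min\{1,2x_+\}$ and $\Lambda=2\Gamma/\beta_1^2$.

We will have $\beta_1<1$. In both cases, $G=\|\nabla F(X_m)\|$ then satisfies
$$Gh_0\ge\Gamma,\qquad Gh_m\ge\Gamma,\qquad Gh_0h_m\ge\Gamma.\tag{20}$$

In the dual version, we realize $F$ by a dual block. Put $\mu'=\sqrt Q/r_0$ and $\alpha^2=\Lambda\mu'/B_0$. In the original units, let
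$$A=\alpha I,\qquad g(y)=F^*(\alpha B_0y)/B_0,\qquad Y=\operatorname{dom}g.$$
Then $g$ is $\mu'$-strongly convex with $\mu'\ge1$. Also $\alpha^2\le1\le M$, because $Br\ge C_0$.

The force $u_t=\alpha B_0y_{t+1}$ is the proximal point of $\Lambda\mu'\tau_tF^*$ at $u_{t-1}+\Lambda\mu'\tau_t\tilde x_t$. This proximal map is $(1+\mu'\tau_t)^{-1}$-Lipschitz. Hence, for every point $w$,
$$\|u_t-\nabla F(w)\|\le(1-\kappa_t)\|u_{t-1}-\nabla F(w)\|+\kappa_t\Lambda\|\tilde x_t-w\|,\qquad\kappa_t=\tfrac{\mu'\tau_t}{1+\mu'\tau_t}.\tag{21}$$
This also holds for $\tau_t\in\{0,\infty\}$.

Over a strong cell, $\prod(1-\kappa_t)\le Q^{-1/2}$. Over the iterations of the window outside strong cells, $\sum\kappa_t\le C_1^{\nu_1}/(\beta\sqrt Q)=o(1)$.

In the primal version, we add $F$ to $f$ and put $u_t=\nabla F(x_t)$. The same statements then hold with $\kappa_t=1$ and with $x_t$ in place of $\tilde x_t$.

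### D.3 Tracking gradient descent

Let $e=X_1/\|X_1\|$. Let $t^-$ and $t^+$ be the first iterations of the strong cells containing $t_1$ and $t_{m+1}$.

**Lemma D.1.** Start from $x=u=0$ and let $x_{t+1}=x_t-\eta_t(u_t-\varphi_te)$. Assume $|\varphi_t|\le2/h_0$, and $\varphi_t=0$ whenever $s_t\le s_{t_0}-1/B_0$. For a sufficiently small $\beta_1$, the following hold.

(i) $u_t=o(1)$ for $t<t^-$, and $\|x_t\|\le3$ for $t\le t^-$.

(ii) Assume further that $\varphi_t\ge0$ on $[t_0,t^-)$ and that $\sum_{t<t^-}\eta_t\varphi_t=\|X_1\|$. Assume also that $\varphi_t=0$ on $[t^-,t_m)$ as long as the iterates have norm at most $3$. Then $\|x_t\|\le2$ on $[t^-,t_m]$, and $\|u_{t_m}-\nabla F(X_m)\|\le G/20$.

*Proof.* We argue up to the first exit from the ball of radius $3$; the estimates will show that no exit occurs. Until then, (21) with $w=0$ gives $\|u_t\|\le V:=\Lambda(3+6\Theta)$.

Before $t_0$, the point moves during a total length of at most $1/B_0$. So $x_t=o(1)$, and then $u_t=o(1)$, for $t\le t_0$. Between $t_0$ and $t^-$ we have $\sum\kappa_t=o(1)$, so $u_t$ remains $o(1)$. Therefore $\|x_t\|\le2+o(1)$, which proves (i).

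Under the assumptions of (ii), $x_{t^-}=X_1+o(1)$.

In Case 2, every iteration in the cell of $t_1$ has $x_t=1+o(1)$ and $x_t-x_{t-1}\ge-o(1)$. So $F'(\tilde x_t)=G$ there. Using (21) with $w=\tilde x_t$ gives $u_{t_1}=G+o(1)$.

In Case 1, let $\delta_i=\|x_{t_i}-X_i\|$, so that $\delta_1=o(1)$. In the cell of $t_i$,
$$\|\tilde x_t-X_i\|\le\delta_i+V\beta+\Theta(V+2)h_{i-1}.$$
By (21), from $t_i$ until the next strong cell,
$$\|u_t-\nabla F(X_i)\|\le\Lambda\delta_i+C_2h_{i-1}+o(1),\tag{22}$$
where $C_2$ does not depend on $\beta_1$. The steps of link $i$ that start in the next strong cell have total length at most $\beta$. Hence
$$\delta_{i+1}\le(1+\Lambda h_i)\delta_i+C_2h_{i-1}h_i+h_i\,o(1)+2V\beta.$$
The same quantity bounds the distance of the intermediate iterates from the segment $[X_i,X_{i+1}]$.

In Case 1, $\sum_ih_{i-1}h_i\le2\beta_1C_1^{\nu_1}$. So (18) and the discrete Grönwall inequality bound all these distances by $C_3\beta_1+o(1)$, with $C_3$ independent of $\beta_1$. Finally, $h_m\ge1$ forces $h_{m-1}\le\beta_1$. For small $\beta_1$, claim (ii) follows from these bounds and (22). ∎

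### D.4 Connecting the amplifiers

The primal variables are a scalar $\xi_0$ and, for each window $j$, a scalar *clock* $\zeta_j$, an amplifier block $x^j$ and a scalar $\xi_j$. Initially $\xi_0=1$ and all other variables are zero.

Put $Z_0=1$. Using the data of window $j$, define
$$v_j=\frac{Z_{j-1}}{4\ell_j},\qquad D_j=\frac{v_jh_0}{100},\qquad c_j=\frac{2D_j\|X_1\|}{h_0}\le\frac{v_j}{50},\qquad Z_j=\frac{D_jGh_m}4.$$
Let $e'=-\nabla F(X_m)/G$. Stage $j$ consists of:

- the amplifier $D_j^2F(x^j/D_j)$, realized as in Section D.2;
- the constraint $\xi_j\ge\langle e',x^j\rangle-3D_j$;
- the following terms in $f$, with thresholds $0\le a_j\le a_j'$ chosen below:
$$\chi_{v_j}(\xi_{j-1}-\zeta_j)+\chi_{c_j}(\zeta_j-a_j-\langle e,x^j\rangle)+\chi_{c_j}(\zeta_j-a_j'+\langle e,x^j\rangle).\tag{23}$$

The first hinge drives the clock. The second starts a push on $x^j$, and the third later cancels that push. Each variable occurs in at most three hinges, so their sum is $0.3B_0$-smooth. Also $\Lambda\le B_0/2$. We therefore have a valid centered instance.

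We choose the thresholds inductively so that $\xi_j=0$ before window $j$, and $\xi_j\ge Z_j$ at some iteration no later than its end. The last two hinges of stage $j$ will be off until window $j-1$ has ended. Later choices therefore do not disturb earlier ones. We drop the index $j$ on $v,c,D,a,a',\zeta,x$.

**The clock runs.** The clock is zero until window $j-1$ starts. Projections never decrease $\xi_{j-1}$. So from the end of window $j-1$ (from the start, if $j=1$) to the end of window $j$,
$$\xi_{j-1}\ge\tfrac34Z_{j-1},\qquad\zeta\le\tfrac14Z_{j-1}.$$
The first hinge is saturated during this period, and $\zeta$ increases at rate at least $v-2c$.

**The push starts.** Let $a$ be the linearly interpolated value of the clock at position $s_{t_0}-1/B_0$, computed without the last two hinges. For any $a'\ge a$, both hinges are off up to this position. Lemma D.1(i) therefore applies to $x/D$.

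From this position until $t^-$, the speed of $x$ is at most $c+o(1)D$. So both hinge arguments increase at rate at least $0.9v$. The second hinge is therefore saturated on $[t_0,t^-]$, and its argument at $t^-$ is at least $15D$.

**The push stops.** The total impulse along $e$ delivered by these two hinges before $t^-$ is continuous in $a'$. It is zero for $a'=a$, and it is at least $c(h_0-\beta)$ for large $a'$. Choose $a'$ so that it equals $ch_0/2=D\|X_1\|$.

The third hinge must then have a positive argument at some iteration with $s_t\le s_{t_0}+0.8h_0$. Otherwise the impulse would be at least $0.8ch_0$. Hence its argument at $t^-$ is at least $0.9v(0.2h_0-\beta)\ge15D$.

Within the window and while $\|x\|\le3D$, both arguments now stay above $9D\ge20c/B_0$. Both hinges are saturated, and their forces on $x$ cancel. So Lemma D.1(ii) applies. In particular, the constraint does not act and $\xi_j=0$ up to $t_m$.

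**The gain is stored.** Consider $t_m\le t<t^+$. By (20), the hinge force on $x$ is at most $c\le DG/100$. The hinge force on $\xi_j$ is at most $v_{j+1}\le DG/16$, and it is absent if $j=k$.

Write $u_t$ for the amplifier force divided by $D$. While $\|u_t\|\le2G$, nonexpansiveness of the projection keeps $\tilde x_t/D$ bounded by a constant. Since $\sum\kappa_t=o(1)$ after $t_m$, induction with (21) gives $\|u_t-\nabla F(X_m)\|\le G/10$ throughout.

Projection onto the constraint leaves $\langle e',x\rangle+\xi_j$ unchanged. This sum starts at no less than $-2D$, and it grows at rate at least $0.8DG$ over a length of at least $h_m-\beta\ge0.9h_m$. At $t^+$, the constraint gives
$$2\xi_j+3D\ge0.72DGh_m-2D.$$
By (20), $\xi_j\ge Z_j$. This completes the induction.

Finally, (20) gives $Z_j\ge Z_{j-1}\Gamma/(1600\ell_j)$. By (19), $Z_k\ge2^k/\ell_1\ge2^{N/20}/S$, with $S$ in the original units. ∎

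## E Proof of Proposition 5.6

For $S_0\ge1$, let $\psi(B)=\min\{(B/S_0)^{1/\nu},(B/S_0)^\sigma\}$. Then
$$\frac{\psi(B)}{\psi(B')}\le\max\{(B/B')^{1/\nu},(B/B')^\sigma\},\qquad\psi(B)\le K^{\delta/2}\quad\text{for }B\le K^8.\tag{24}$$
By Lemma 5.1, the hypotheses of Proposition 5.5 cannot hold with $N\ge K^{\delta/2}$.

### E.1 Proof of part (a)

Take $S_0=K^\nu$, and maximize $n(B)\psi(B)$ over the powers of two in $[1,K^8]$. Suppose the maximum exceeds $K^\delta$. Then $n(B)\ge K^{\delta/2}$ by (24). Also $B\ge K^\delta$, because $n(B)\le K$.

Maximality and (24) give (5) in its primal version, which is a contradiction. This proves (a) for $B\le K^8$. Larger $B$ follow by monotonicity of $n$. ∎

### E.2 Spread-out dual steps

Assume $1\le M\le K$. Let $J=\lceil\log^3K\rceil$ and $r_1=1/(3J)$.

**Lemma E.1.** Let $B$ be a power of two, $r\le r_1$ and $Br\ge M$. A family of disjoint intervals, each with $H\ge B$ and $HT\ge Br$, has at most
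$$CJ\Big[N(B,r_1)+K^\delta\max\big\{1,(S_*/(Br))^{1/\nu}\big\}\Big]$$
members.

*Proof.* Form groups of $J$ consecutive members, and take the smallest interval containing each group. A $B$-cell contains iterations of at most two of these hulls. Discard the at most $2N(B,r_1)$ hulls that have an iteration in a cell of weight at least $r_1$.

Let $\lambda=1/(Br)$. We claim that each remaining hull contains an interval $W$ with $\sum_W\tau_t\le1$ and $\mathcal N_W(\lambda)\ge J$. This is clear if the hull itself has $\sum\tau_t\le1$.

Otherwise, cut from its beginning $J$ consecutive intervals with $\sum\tau_t\in[2r_1,3r_1)$. This is possible because each $\tau_t<r_1$. Each of these intervals meets at least three cells, so it has $H\ge B$ and is $\lambda$-active. Their union is the required $W$.

Put $H_*=\sqrt{Br/M}\ge1$, so that $\sqrt{M/\lambda}=MH_*$. Let $n_W$ be the largest number of disjoint subintervals of $W$ with $H\ge H_*$. A $c_0M$-active interval with $H<H_*$ has $T\ge1/(c_0MH_*)$. Hence
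$$\mathcal N_W(c_0M)\le n_W+c_0MH_*.$$
Lemma 5.3 and $J\ge\log^3K$ now force $n_W\ge MH_*$.

Part (a), applied at the power of two in $(H_*/2,H_*]$, gives $\sum_Wn_W\le2K^\delta\max\{1,K/H_*^{1/\nu}\}$. Since $1+1/\nu\ge2/\nu$, the number of remaining hulls is at most
$$2K^\delta\max\Big\{1,\frac K{MH_*^{2/\nu}}\Big\}=2K^\delta\max\big\{1,(S_*/(Br))^{1/\nu}\big\}.\qquad∎$$

### E.3 Proof of part (b)

Take $S_0=S_*$ and $\omega=1/\log_2C_0$. Let $(B,r)$ maximize $N(B,r)\psi(B)r^\omega$ over powers of two $B\in[MK^\delta,K^8]$ and $r\in[K^{-\delta},1]$. The maximum $\Xi$ is attained by upper semicontinuity. Suppose $\Xi>K^{3\delta}$.

Cut the run at the first iteration of every second counted cell. This gives at least $N(B,r)/2-1$ disjoint intervals with $H\ge B$ and $T\ge r$. There are three possibilities.

**The scale is small: $B\le C_0MK^\delta$.** These intervals are $1/M$-active. Lemma 5.3, with $\mathcal N(c_0M)\le K$, gives $N(B,r)\le C(K/M)\log^2K$. Since $\psi(B)\le CK^\delta M/K$, we get $\Xi\le K^{2\delta}$, a contradiction.

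**The weight is small: $r\le C_0K^{-\delta}$.** Lemma E.1, maximality and (24) give
$$\Xi\le CJ\big[\Xi\,(r/r_1)^\omega+K^{5\delta/2}\big]<\Xi$$
for large $K$, a contradiction.

**Neither is small.** Every pair $(B',r/C_0)$ in (5) lies in the domain of maximization. So (5) follows from maximality, (24) and $C_0^\omega=2$. Also $Br\ge C_0$ and $N(B,r)\ge K^{2\delta}$. Proposition 5.5 then contradicts Lemma 5.1.

Hence $\Xi\le K^{3\delta}$. Now let $B$ be the power of two in $[K^\delta S_*,2K^\delta S_*)$. Then $\psi(B)\ge1$, so $N(B,r_1)\le3JK^{3\delta}$.

Every $1/B$-active interval has $H\ge B$ and $HT\ge Br_1$. Moreover, $Br_1\ge S_*\ge M$ for large $K$. Lemma E.1 with $r=r_1$ gives
$$\mathcal N(1/B)\le CJ^2K^{3\delta}\le K^{4\delta}.\qquad∎$$
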